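# Pattern Classification with Noisy Features: A Short Proof of a Corrected Rate Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pawlak and Siu stated that a deconvolution kernel classifier, trained on features with additive noise of smoothness order $\gamma$, approaches the Bayes risk at the rate $n^{-2/(4+d+2\gamma)}$. We give a short proof based on one application of Chebyshev's inequality. The printed statement is false without a further condition on the distribution. Under its hypotheses we obtain a risk bound with one explicit extra term. This term has the stated order for bounded features with locally bounded second derivatives, and for the planar Gaussian classes of the original paper. Counterexamples show that the term cannot be removed and that our condition on its size cannot be relaxed in general.

## 1 Introduction

A classifier must often be trained on inaccurate measurements and then applied to accurate ones. For additive noise with a known distribution, Pawlak and Siu [1] proposed a kernel rule that compensates for the noise by deconvolution. Their main result, Theorem 2 of [1], gives its rate of convergence. No proof is printed there, and we have not seen the technical reports cited for the construction. Loustau and Marteau [2] and Loustau [3] later obtained fast rates for a different procedure, empirical risk minimization on a compact set, using empirical process theory.

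The standard way to analyze a kernel rule is to bound its excess risk by the $L_1$ error of density estimates [4, Ch. 2] and then to study those estimates, see [5], [6]. This leads to the integral of a standard deviation. For unbounded features that integral calls for tail estimates of both the noise and the deconvolution kernel, and it may be infinite. We bound the probability of each wrong decision directly. The resulting bound is linear in the variance, whose integral is controlled by translation invariance alone. Besides Chebyshev's inequality, the proof needs only the formulas of Taylor and Plancherel.

The ingredients are classical. The mean and variance calculations go back to Stefanski and Carroll [5]. Treating small and large gaps between classes separately is familiar from [4, Ch. 6] and from work on margin conditions [7]-[10]. Conditions combining the margin with the feature density appear in [11].

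### 1.1 The Classification Problem

Let the label $\theta$ take values in $\{\omega_1,\dots,\omega_c\}$ and let the feature vector $X\in R^d$ have density $p$. Write $p_i(x)=\mathbf P(\theta=\omega_i\mid X=x)$ and

$$f_i=p_i\,p,\qquad \Delta_i=\max_k f_k-f_i .$$

A rule $\psi$ is correct with probability $\sum_i\int f_i\,\mathbf 1(\psi=\omega_i)$, and the Bayes rule with probability $\int\max_k f_k$. Their error probabilities therefore satisfy

$$R(\psi)-R^*=\sum_{i=1}^c\int\Delta_i(x)\,\mathbf 1(\psi(x)=\omega_i)\,dx. \tag{1.1}$$

### 1.2 Learning from noisy data

We observe $n$ independent copies $(\theta_l,\tilde X_l)$ of $(\theta,\tilde X)$, where $\tilde X=X+\varepsilon$. The noise $\varepsilon$ is independent of $(\theta,X)$ and has density $p_\varepsilon$ and characteristic function $\phi_\varepsilon$. The pattern to be classified is noise free.

Let $W$ be a real integrable kernel with $\int W=1$ and Fourier transform $\phi_W(t)=\int e^{\mathrm i t\cdot x}W(x)\,dx$. For a bandwidth $0<b\le1$ put $W_b(x)=b^{-d}W(x/b)$. The deconvolution kernel $K$ and the classifier are defined by

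$$\phi_K(t)=\frac{\phi_W(bt)}{\phi_\varepsilon(t)},\qquad \tilde\psi_n(x)=\arg\max_{\omega_i}\sum_{l=1}^n\mathbf 1(\theta_l=\omega_i)\,K(x-\tilde X_l). \tag{1.2}$$

As the division presupposes, $\phi_\varepsilon$ is taken to have no zeros. The transform is inverted in $L_2$, which gives a real function $K$, and ties are broken in any measurable way. This is the rule (3.3) of [1], with the misprints $\phi_\varepsilon(t)$ and $dx$ in formula (3.2) of that paper read as $\phi_\varepsilon(t/b)$ and $dt$.

## 2 Classification with the Deconvolution Rule

Suppose that $p$ and the $p_i$ are twice differentiable. Let $M(x)\in[1,\infty]$ be the least number such that every difference $h=f_k-f_i$ satisfies

$$|h(x+u)-h(x)-u\cdot\nabla h(x)|\le M(x)\|u\|^2\quad\text{for all }u\in R^d. \tag{2.1}$$

By Taylor's formula, $M$ is bounded when the $f_i$ have bounded second derivatives. The total cost of confusing nearly tied classes is measured by

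$$G(s)=\sum_{i=1}^c\int\Delta_i(x)\,\mathbf 1\big(\Delta_i(x)\le sM(x)\big)\,dx .$$

Conditions (a)-(c) below are those of [1].

**Theorem 1.** *For the rule (1.2), suppose that*

(a) $\|t\|^\gamma|\phi_\varepsilon(t)|\to a$ *as* $\|t\|\to\infty$, *where* $\gamma,a>0$;

(b) $\int\|t\|^{2\gamma}|\phi_W(t)|^2dt<\infty$;

(c) $\mu=\int\|u\|^2|W(u)|\,du<\infty$ *and* $\int u\,W(u)\,du=0$.

*If $p,p_1,\dots,p_c$ are twice differentiable and $b\asymp n^{-1/(4+d+2\gamma)}$, then*

$$ER(\tilde\psi_n)-R^*\le G(2\mu b^2)+O(b^2). \tag{2.2}$$

*Consequently*

$$ER(\tilde\psi_n)-R^*=O\big(n^{-2/(4+d+2\gamma)}\big) \tag{2.3}$$

*whenever*

(d) $G(s)=O(s)$ *as* $s\to0$.

*Condition (d) holds, in particular, if $X$ is bounded and the second derivatives of $p,p_1,\dots,p_c$ are locally bounded.*

**Proof.** The lead of class $k$ over class $i$ at the point $x$ is

$$D_{ki}(x)=\frac1n\sum_{l=1}^n\big[\mathbf 1(\theta_l=\omega_k)-\mathbf 1(\theta_l=\omega_i)\big]K(x-\tilde X_l).$$

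*Variance.* The variance of $D_{ki}(x)$ is at most $v(x)=n^{-1}EK^2(x-\tilde X)$. Since $\phi_\varepsilon$ is continuous and has no zeros, (a) gives $|\phi_\varepsilon(t)|^{-2}\le C(1+\|t\|^{2\gamma})$. By translation invariance and Plancherel's formula,

$$\int v(x)\,dx=\frac{\|K\|_2^2}{n}\le\frac{C}{nb^{d+2\gamma}}\int(1+\|t\|^{2\gamma})|\phi_W(t)|^2dt=O(b^4). \tag{2.4}$$

The last integral is finite by (b) and the boundedness of $\phi_W$. This also shows that $K$ is well defined.

*Mean.* By (1.2), $K*p_\varepsilon=W_b$. Hence $ED_{ki}=K*p_\varepsilon*h=W_b*h$ almost everywhere, where $h=f_k-f_i$. By (c) and (2.1),

$$|W_b*h(x)-h(x)|=\Big|\int\big[h(x-bu)-h(x)+bu\cdot\nabla h(x)\big]W(u)\,du\Big|\le\mu b^2M(x). \tag{2.5}$$

*Decision.* Let $s\ge2\mu b^2$. Suppose that $\Delta_i(x)>sM(x)$, and let $k$ maximize $f_k(x)$. Then $ED_{ki}(x)\ge\Delta_i(x)/2$ by (2.5), while the rule can choose $\omega_i$ only if $D_{ki}(x)\le0$. For almost every such $x$, Chebyshev's inequality gives

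$$\Delta_i(x)\,\mathbf P(\tilde\psi_n(x)=\omega_i)\le\Delta_i(x)\,\frac{4v(x)}{\Delta_i(x)^2}\le\frac{4v(x)}s .$$

The remaining pairs $(i,x)$ contribute at most $G(s)$ to (1.1). Therefore

$$ER(\tilde\psi_n)-R^*\le G(s)+\frac{4c\,\|K\|_2^2}{ns}. \tag{2.6}$$

Taking $s=2\mu b^2$ and using (2.4) gives (2.2), and then (2.3) under (d). Under the hypotheses of the last assertion, $M$ is bounded and every $\Delta_i$ vanishes outside a bounded set $S$, so $G(s)\le cs\int_SM=O(s)$. ∎

The proof never takes the square root of $v$, and this is why the tails of the noise play no role. By contrast, Jensen's inequality gives $\int\sqrt v\ge n^{-1/2}\|K\|_2\int\sqrt{p_\varepsilon}$. This is infinite for the admissible noise with $\phi_\varepsilon(t)=\frac12(1+\|t\|^2)^{-\gamma/2}+\frac12e^{-\|t\|}$, which has a Cauchy component.

Condition (d) also covers the two equiprobable planar Gaussian classes with identity covariance used as the illustration in [1]. After a rigid motion,

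$$|f_1(x)-f_2(x)|=Ce^{-\|x\|^2/2}|\sinh(\rho x_1)|=:e^{-V(x)},\qquad \rho>0 .$$

On each half-plane $\pm x_1>0$ the Hessian of $V$ is at least the identity, because $\log\sinh$ is concave. In polar coordinates centered at the minimum of $V$ in that half-plane, we thus have $\partial_rV\ge r$. Along every ray,

$$\int\mathbf 1(e^{-V}\le s)\,e^{-V}r\,dr\le\int\mathbf 1(e^{-V}\le s)\,e^{-V}\partial_rV\,dr\le s .$$

Since $M$ is bounded, $G(s)\le4\pi s\sup M=O(s)$.

The same proof has three further consequences.

*The order is an upper bound.* If $X$ and $M$ are bounded, dominated convergence gives $G(s)=o(s)$. Taking $s$ to be an arbitrarily large multiple of $b^2$ in (2.6) shows that the excess risk is $o(b^2)$. The equality sign in formula (3.4) of [1] must therefore be read as an upper bound, as the discussion there suggests.

*Integrable second derivatives.* Any function $M\ge1$ satisfying (2.5) may be used, for instance $1+(\mu b^2)^{-1}\sum_h|W_b*h-h|$. If the $f_i$ have integrable weak second derivatives, Taylor's formula with integral remainder gives $\|W_b*h-h\|_1=O(b^2)$. For bounded $X$, the bound $G(s)\le cs\int_SM$ then gives (2.3) again.

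*Normal noise.* Inequality (2.6) uses (a) and (b) only to ensure that $K\in L_2$. Let $\varepsilon\sim N(0,\tau^2I)$, let $\phi_W$ vanish outside the unit ball, and take $b^2=2\tau^2/\log n$. Then $\|K\|_2^2\le Cb^{-d}e^{\tau^2/b^2}=Cb^{-d}\sqrt n$. Under (c) and (d) the excess risk is $O(1/\log n)$, which is the rate (3.5) of [1].

## 3 Classification without Condition (d)

We now show that (2.3) does not follow from the hypotheses printed in [1]. Nothing in this section is needed for Theorem 1. Part (i) is a smooth version of the classical slow-rate construction [4, Ch. 7]; see also [12] on the need for tail conditions.

**Theorem 2.** *Let the noise and the bandwidths be as in Theorem 1.*

(i) *For any sequence of rules $\psi_n$ there is a two-class problem such that $p,p_1,p_2$ have bounded derivatives of every order and*

$$\limsup_{n\to\infty}\,(\log n)\,(ER(\psi_n)-R^*)>0 .$$

*Moreover, there is a kernel satisfying* (b) *and* (c) *for which (2.3) fails in some two-class problem of each of the following kinds:*

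(ii) *$X$ is bounded and $p,p_1,p_2$ are twice differentiable;*

(iii) *$X$ is standard normal, $p_1,p_2$ are infinitely differentiable, $M$ is bounded and $G(s)=O(sL(s))$, where $L$ is any prescribed function with $L(s)\to\infty$ as $s\to0$.*

**Proof.** (i) Let $q$ be a smooth density supported in the unit ball. Let $0\le\chi\le1$ be smooth, equal to $1$ on that ball and to $0$ outside the ball of radius $2$. For $k\ge1$ put $z_k=(5k,0,\dots,0)$ and

$$w_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)} .$$

These weights decrease and sum to $1$, so $w_k\le1/k$. For a binary sequence $\sigma$ define

$$p(x)=\sum_kw_k\,q(x-z_k),\qquad p_1(x)=1-p_2(x)=\sum_k\sigma_k\,\chi(x-z_k).$$

Then $R^*=0$. Let $T_n(\sigma)$ be the probability of error given that $X$ lies in one of the unit balls about $z_k$ with $k\ge2n$. This event has probability $1/\log_2(2n+1)$.

Draw the $\sigma_k$ by independent fair coin tosses. For $k\ge2n$, the $k$th ball contains none of the true training features with probability at least $1-nw_k\ge1/2$. In that case the training set carries no information about $\sigma_k$. Hence $E_\sigma T_n\ge1/4$. Fatou's lemma applied to $1-T_n$ yields a sequence $\sigma$ with $\limsup T_n(\sigma)\ge1/4$, which proves (i).

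Parts (ii) and (iii) share one construction. Let $W$ be the density of a sum of $m$ independent uniform vectors on $[-1,1]^d$, where $m>\gamma+1/2$ is odd. Then $\phi_W(t)=\prod_j(\sin t_j/t_j)^m$, conditions (b) and (c) hold, and $\lambda=-\phi_W(4,0,\dots,0)>0$.

Given a smooth density $p$, take closed cubes $Q_k$ of volume $0<|Q_k|\le k$ and smooth functions $0\le\chi_k\le1$ equal to $1$ near $Q_k$. Their supports $S_k$ are to be disjoint compact subsets of $\{p>0\}$. Put $a_k=k/|Q_k|\ge1$ and

$$g(x)=\sum_ka_kb_k^2\,\chi_k(x)\cos(4x_1/b_k),\qquad f_1=\frac{p+g}2,\quad f_2=\frac{p-g}2,$$

where $b_k$ is the bandwidth at sample size $n_k$. Set $p_1=p_2=1/2$ where $p=0$. Choose increasing $n_k$ so large that:

- $|g|\le p$ on $S_k$;
- $\chi_k=1$ on $Q_k+b_k[-m,m]^d$, so that $W_{b_k}*g=-\lambda g$ on $Q_k$;
- $|g|\ge a_kb_k^2/2$ on a set $Q_k'\subset Q_k$ of at least half the volume.

The last requirement can be met because $|\cos|\ge1/2$ on two thirds of each period.

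For $n=n_k$, the mean of $D_{12}$ on $Q_k'$ is $-\lambda g$, which has the wrong sign. By Chebyshev's inequality, the rule agrees with the Bayes rule there with probability at most $v/(\lambda g)^2$. From (1.1) and (2.4),

$$ER(\tilde\psi_{n_k})-R^*\ge\int_{Q_k'}\Big(|g|-\frac{v}{\lambda^2|g|}\Big)dx\ge\Big(\frac k4-C\Big)b_k^2,$$

with $C$ independent of $k$. Thus (2.3) fails. It remains to choose $p$ and place the cubes.

(ii) Let $p$ have compact support and be positive on the unit ball, and take $S_k\subset\{2^{-k-1}<\|x\|<2^{-k}\}$. On $S_k$ we have $|g|+\|\nabla g\|\le C_kb_k$, with $C_k$ independent of $n_k$. Large $n_k$ therefore ensure $|g(x)|+\|\nabla g(x)\|\le\|x\|^2$ everywhere. So $g$ is twice differentiable at the origin, and it is smooth elsewhere.

(iii) Let $p$ be standard normal and $|Q_k|=k$, so that $a_k=1$. Let the $S_k$ move off to infinity, with the first and second derivatives of $\chi_k$ bounded uniformly in $k$. Then $g$ is smooth with bounded second derivatives, so $M$ is bounded. Choose $s_k\downarrow0$ such that $L(s)\ge|S_1|+\dots+|S_k|$ for $s\le s_k$, and require also $b_k^2|S_k|\le2^{-k}s_k$. For $s_{k+1}<s\le s_k$,

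$$G(s)\le s\,(\sup M)\sum_{j\le k}|S_j|+\sum_{j>k}b_j^2|S_j|\le sL(s)\sup M+s .$$

This completes the proof. ∎

Thus neither bounded derivatives alone nor bounded features alone yield (2.3). Part (iii) shows that, for the class of kernels allowed in [1], the order $s$ in (d) cannot be enlarged by any factor tending to infinity.

## 4 Concluding Remarks

The rate stated by Pawlak and Siu has been derived from the single inequality (2.6), for every dimension and number of classes, and under their conditions on the noise and the kernel. Their unrestricted statement is false, and Theorem 1 corrects it by adding condition (d). This condition is sharp as a growth condition on $G$, but we do not claim that it is necessary for each individual problem. Stronger assumptions on the noise and the kernel may give the same rate for further unbounded feature distributions.

## References

1. M. Pawlak and D. Siu, Pattern classification with noisy features, in *Advances in Pattern Recognition*, Springer, 1998, doi:10.1007/BFb0033310.
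2. S. Loustau and C. Marteau, Minimax fast rates for discriminant analysis with errors in variables, *Bernoulli*, **21**, pp. 176-208, 2015.
3. S. Loustau, Statistical learning with indirect observations, arXiv:1201.6115.
4. L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
5. L. A. Stefanski and R. J. Carroll, Deconvoluting kernel density estimators, *Statistics*, **21**, pp. 169-184, 1990.
6. J. Fan, Global behavior of deconvolution kernel estimates, *Statistica Sinica*, **1**, pp. 541-551, 1991.
7. E. Mammen and A. B. Tsybakov, Smooth discrimination analysis, *Ann. Statistics*, **27**, pp. 1808-1829, 1999.
8. J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statistics*, **35**, pp. 608-633, 2007.
9. M. Kohler and A. Krzyżak, On the rate of convergence of local averaging plug-in classification rules under a margin condition, *IEEE Trans. Inform. Theory*, **53**, pp. 1735-1742, 2007.
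10. M. Döring, L. Györfi and H. Walk, Rate of convergence of $k$-nearest-neighbor classification rule, *J. Machine Learning Research*, **18**(227), pp. 1-16, 2018.
11. B. Cs. Csáji, L. Györfi, A. Tamás and H. Walk, On rate-optimal partitioning classification from observable and from privatised data, arXiv:2312.14889.
12. S. Gadat, T. Klein and C. Marteau, Classification with the nearest neighbor rule in general finite dimensional spaces: necessary and sufficient conditions, arXiv:1411.0894.
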